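# Short Proofs of Hardness and Convergence for Routing with Multiple Traffic Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A network whose traffic changes faster than its routing tables must serve several traffic matrices with one set of routes. Zhang, Liu, Gong, Kurose, Moll and Towsley state that deciding whether two matrices admit a common rational destination routing is NP-complete. We give a simpler hardness proof, whose network is the incidence graph of a formula together with three nodes. It yields NP-completeness when the routing fractions are limited to polynomially many bits. The original argument for membership in NP needs such a limit but does not state one. Without it, we show that Hilbert's tenth problem over the rationals reduces to the routing problem, which is therefore undecidable by results announced in 2026. We also give a short proof of the same authors' convergence theorem for flow routing, for a loop-free start, a small constant step size, and smooth increasing convex link costs that diverge at capacity.

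## I. Introduction

A traffic matrix (TM) lists the demand between all pairs of nodes. In *flow routing*, a router may split traffic according to both source and destination. In *destination routing*, it sees only the destination. The two are equally powerful for one TM. Zhang *et al.* [1] showed that they differ sharply when the same routes must serve several TMs.

The main theorem of that paper [1, Theorem V.1] says that feasibility of two TMs under destination routing is NP-complete. We simplify its proof with one observation. Suppose a router has two exits, the first full under one TM and the second full under the other. Then the router can carry traffic under at most one TM. A single router therefore acts as a Boolean variable.

The statement needs one correction. The proof in [1] shows that the problem is NP-hard and that a *given* routing can be checked in polynomial time. We prove both facts in full. They imply NP-completeness when routings must have polynomial length. We do not prove membership in NP for arbitrary rational routings, which is the literal claim in [1]. We prove instead that this claim contradicts the undecidability theorem of the recent preprints [2], [3].

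We also shorten the longest proof in [1], the convergence of a distributed algorithm for flow routing. That part is independent of the rest.

Section II discusses earlier proofs, and Section III fixes the model. Section IV states the convergence theorem. Section V proves the main theorem and needs only Section III. Section VI concludes. The appendices contain the convergence and undecidability proofs.

## II. Context and Related Work

The reduction in [1] starts from 3SAT and builds a two-sided "lobe" for each variable, in the manner of Even, Itai and Shamir [4]. For $k$ variables and $l$ clauses it has order $kl$ nodes and $k+l$ destinations, and the traffic of the clauses must be followed through the lobes. We keep its idea of filling a link under just one TM, and dispense with the lobes. From the same formula we obtain $3k+l+3$ nodes, one destination, and routes of at most three links. We pass through monotone satisfiability, whose hardness is due to Gold [5].

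Chiesa, Rétvári and Schapira [6] prove hardness of a related problem with two TMs and one destination. They reduce from number partitioning, using a gadget for each integer and an analysis of fractional splits. Their model forbids loops, and their reduction depends on this. The model of [1] allows loops.

The convergence proof in [1] extends Gallager's [7] and takes seven lemmas. We retain Gallager's argument for loop freedom, his first-order identity and his auxiliary flow. We read that flow as a coupling of two packets, a device familiar from policy optimization [8], [9]. We then replace the case analysis and the abstract convergence lemma by an approximate Bellman–Ford inequality. An exact form of that inequality occurs in one case of [1, Lemma X.6].

Our undecidability proof borrows two algebraic devices. Keeping a denominator nonzero by means of an irrational square root goes back to R. Robinson [10, §II.7]. Removing negative coefficients by using $1-x$ is known from work on parametric Markov chains [11].

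## III. Problem Formulation

### A. Notation

**Network:** $G=(V,E)$ is a strongly connected directed graph. Link $(k,l)$ has capacity $c_{kl}>0$.

**Traffic matrices:** $R_1,\dots,R_n$ have positive weights $w_y$ summing to 1. The demand from $i$ to $j$ under $R_y$ is $R_y(i,j)$.

**Routing variables:** Node $k\ne j$ forwards a fraction $\phi_{kl}(i,j)\ge0$ of the traffic from $i$ to $j$ over link $(k,l)$, with $\sum_l\phi_{kl}(i,j)=1$. Traffic stops at $j$. A link is *used* if its fraction is positive, and $j$ must be reachable from every node along used links. Such a family $\Phi$ is a *flow routing*. It is a *destination routing* if it does not depend on $i$. It is *loop-free* if, for each pair $(i,j)$, the used links contain no cycle.

**Link data rates:** View a packet from $i$ to $j$ as an absorbing Markov chain with transition probabilities $\phi_{kl}(i,j)$. Its expected numbers of visits to nodes are the unique solution of

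$$b_k(i,j)=\mathbf 1(k=i)+\sum_l b_l(i,j)\phi_{lk}(i,j).\tag{1}$$

It crosses $(k,l)$ an expected $B_{kl}(i,j)=b_k(i,j)\phi_{kl}(i,j)$ times. The rate on this link under $R_y$ is

$$f_{y,kl}=\sum_{i,j}R_y(i,j)B_{kl}(i,j).\tag{2}$$

**Feasibility:** $\Phi$ is feasible if $f_{y,kl}\le c_{kl}$ for every TM and every link.

**Network cost:** Given link costs $D_{kl}$, put $A=\sum_y w_y\sum_{(k,l)}D_{kl}(f_{y,kl})$.

### B. The Two TM Problem

**Problem:** Feasibility of two TMs under destination routing (F2TDR).

**Instance:** A network with integer capacities, and two integer TMs.

**Question:** Does a feasible destination routing with rational fractions exist?

In *bounded-precision* F2TDR, the instance also contains an integer $K\ge1$ in unary, and every fraction must be a quotient of integers of at most $K$ bits.

## IV. Flow Routing with Multiple TMs

The algorithm $\Gamma$ of [1] repeatedly shifts traffic at each node toward a link of least marginal cost, using a step size $\eta$. We restate it in Appendix A. The following is [1, Theorem IX.2]. Continuity of the second derivative is also used there, in Lemma X.4.

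**Theorem IV.1:** Let each $D_{kl}$ be twice continuously differentiable on $[0,c_{kl})$, with $D'_{kl}>0$ and $D''_{kl}\ge0$. Let it tend to infinity at $c_{kl}$ and be infinite from there on. For every $A_0$ there is an $\eta>0$ such that, from any loop-free $\Phi^0$ with $A(\Phi^0)\le A_0$, the iterates of $\Gamma$ are loop-free and their costs converge to the minimum over all flow routings.

*Proof:* See Appendix A. ■

## V. Destination Routing with Multiple TMs

**Theorem V.1:** F2TDR is NP-hard, even with one destination, equal capacities and all numbers written in unary. A given rational routing can be tested for feasibility in time polynomial in its length and that of the instance. Bounded-precision F2TDR is NP-complete.

*Proof:* To test $\Phi$, check the conditions on routing variables, solve (1) by Gaussian elimination, and compare (2) with the capacities. This also puts the bounded-precision problem in NP.

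For hardness we reduce from satisfiability. We may assume that every clause is *positive* (no variable is negated) or *negative* (all are). Indeed, for each variable $x$, replace $\neg x$ throughout by a new variable $x'$, and then add the clause $\neg x\vee\neg x'$. An old solution extends by setting $x'=\neg x$. A new solution satisfies the old formula because $x'$ implies $\neg x$.

Let there be $m$ clauses, all nonempty. Take one node for each clause, one for each variable, and three nodes $T,F,z$. The links, all of capacity $m$, are

$$\text{clause}\to\text{each of its variables},\qquad \text{variable}\to T,F,\qquad T,F\to z.$$

All traffic is destined to $z$:

- Under $R_1$, each positive clause sends 1 and $F$ sends $m$.
- Under $R_2$, each negative clause sends 1 and $T$ sends $m$.

For strong connectivity, add links from $z$ to all other nodes. They carry nothing. Routes to other destinations also carry nothing and may follow arbitrary trees.

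(a) Suppose $\Phi$ is feasible. Call a variable true if it forwards everything to $T$. Each clause forwards a positive fraction to one of its variables, say $x$. If the clause is positive, then $x$ receives traffic under $R_1$, when $F$'s own demand fills $(F,z)$. So $x$ forwards nothing to $F$ and is true. If the clause is negative, then $x$ receives traffic under $R_2$, when $(T,z)$ is full. So $x$ forwards nothing to $T$ and is false. Every clause is satisfied.

(b) Suppose the formula has a satisfying assignment. Let each clause forward everything to a variable that satisfies it. Let true variables forward to $T$ and false ones to $F$. Under $R_1$, the clauses send at most $m$ in total, all through $T$, and $F$ has its link to itself. The case of $R_2$ is symmetric. So the routing is feasible.

Part (a) allows arbitrary fractions, and part (b) uses only 0 and 1. The reduction is therefore valid with any precision bound or with none. ■

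The instances in [1] have unit capacities and demands. Ours can be given that form. Replace each link by $m$ disjoint two-link paths of capacity 1, and supply each demand of $m$ from $m$ new unit sources. The proof is the same, with even splitting over parallel paths in (b).

The next result explains the precision bound.

**Theorem V.2:** From a polynomial $P$ with integer coefficients one can compute an instance of F2TDR, with one destination, whose answer is yes exactly when $P$ has a rational zero.

*Proof:* See Appendix B. ■

According to the preprints [2] and [3, Corollary 1.2(3)], no algorithm decides whether a multivariate integer polynomial has a rational zero. Given that result, F2TDR without a precision bound is undecidable, and so is not in NP. None of our three theorems depends on those preprints.

## VI. Conclusion and Discussions

We have obtained three results.

1. Hardness of destination routing with two TMs follows from a reduction with one node per variable and one per clause of a monotone formula. At bounded precision the problem is NP-complete.

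2. At unbounded precision the problem encodes rational solvability of polynomial equations.

3. Under the hypotheses used in [1], convergence of the flow routing algorithm follows from a coupling estimate and a shortest-path induction.

The links available to traffic in Theorem V.1 form an acyclic graph. Choosing splitting ratios for two TMs is therefore hard even when an acyclic forwarding graph is prescribed, a setting whose complexity is left open in [6].

## References

[1] C. Zhang, Y. Liu, W. Gong, J. Kurose, R. Moll, and D. Towsley, "On optimal routing with multiple traffic matrices," in *IEEE INFOCOM*, 2005. Numbering refers to the version with appendices.

[2] OpenAI, "Hilbert's tenth problem over the rational numbers," preprint, September 2026.

[3] M. Bhargava and A. Burungale, "A Diophantine definition of $\mathbb Z$ in $\mathbb Q$," arXiv:2611.16130, 2026.

[4] S. Even, A. Itai, and A. Shamir, "On the complexity of timetable and multicommodity flow problems," *SIAM Journal on Computing*, vol. 5, 1976.

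[5] E. M. Gold, "Complexity of automaton identification from given data," *Information and Control*, vol. 37, 1978.

[6] M. Chiesa, G. Rétvári, and M. Schapira, "Lying your way to better traffic engineering," technical report, arXiv:1610.02728, 2016.

[7] R. G. Gallager, "A minimum delay routing algorithm using distributed computation," *IEEE Transactions on Communications*, vol. 25, pp. 73–85, 1977.

[8] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *ICML*, 2002.

[9] J. Schulman, S. Levine, P. Moritz, M. Jordan, and P. Abbeel, "Trust region policy optimization," in *ICML*, 2015.

[10] C. Smoryński, *Logical Number Theory I*, Springer, 1991.

[11] V. Chonev, "Reachability in augmented interval Markov chains," in *Reachability Problems*, 2019.

## VII. Appendix A

**The algorithm.** Fix a pair $(i,j)$ and omit it from the notation. Put $\rho=\sum_yw_yR_y(i,j)$ and $t_k=\rho b_k$. We ignore pairs with $\rho=0$ and links leaving $j$. Define link lengths

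$$d_{kl}=\frac1\rho\frac{\partial A}{\partial B_{kl}}=\frac1\rho\sum_yw_yR_y(i,j)D'_{kl}(f_{y,kl})\ \ge\ D'_{kl}(0)>0.$$

Let $p_k$ be the expected length of a packet's route from $k$ to $j$. Thus

$$p_j=0,\qquad p_k=\sum_l\phi_{kl}(d_{kl}+p_l),\qquad p_i=\sum_{e\in E}B_ed_e.$$

In the notation of [1], $\rho p_k=\sum_yR_y(i,j)\,\partial A/\partial r_{y,k}(i,j)$.

A used link $(k,l)$ is *blocking* if $p_l\ge p_k$ and $t_k\phi_{kl}\ge\eta(d_{kl}+p_l-p_k)$. An unused link $(k,l)$ is *forbidden* if some path of used links starting at $l$ contains a blocking link. Every link that is not forbidden is *allowed*.

Let $\mu_k$ be the minimum of $d_{kl}+p_l$ over allowed links leaving $k$, and choose one *best* link attaining it. Put $a_{kl}=d_{kl}+p_l-\mu_k$. Simultaneously for all nodes and pairs, $\Gamma$ moves the fraction

$$\Delta_{kl}=\min\{\phi_{kl},\ \eta a_{kl}/t_k\}$$

from each other allowed link to the best link. Here $a/0=\infty$ for $a>0$, and $0/0$ may be given any nonnegative value. Put $\Delta_{kl}=0$ on best and forbidden links.

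*Proof of Theorem IV.1:* A superscript $+$ denotes the next iterate. Used links are allowed, and a non-best link remains in use only if $\Delta_{kl}<\phi_{kl}$. Hence

$$\mu_k\le p_k,\qquad\text{and}\qquad \phi^+_{kl}>0\ \Longrightarrow\ \eta a_{kl}=t_k\Delta_{kl}.\tag{3}$$

*Step 1: no loop appears.* Suppose $\Phi$ is loop-free and $\Phi^+$ uses a cycle. Some link $(k,l)$ on it has $p_l\ge p_k$. Best links strictly decrease $p$, so this link is not best, and $\Phi$ already uses it. By (3), $t_k\phi_{kl}\ge\eta a_{kl}\ge\eta(d_{kl}+p_l-p_k)$, so it is blocking. Go backward along the cycle to the first link not used by $\Phi$. That link is forbidden, so $\Phi^+$ cannot use it, a contradiction.

*Step 2: the cost decreases.* Send two packets from $i$. While they are together at $k$, both take $(k,l)$ with probability $\phi_{kl}-\Delta_{kl}$. With probability $\Delta_{kl}$ they separate: the first takes $(k,l)$ and the second takes the best link. After separating they follow $\Phi$ and $\Phi^+$ respectively. Their routes then have the laws given by $\Phi$ and $\Phi^+$.

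Let $u_k\le\min(b_k,b_k^+)$ be the probability that they reach $k$ without having separated. They separate with probability $\delta=\sum_{k,l}u_k\Delta_{kl}$. Therefore

$$|B_e^+-B_e|\le\delta,\qquad b_k\Delta_{kl}\le(b_k-u_k)+u_k\Delta_{kl}\le2\delta.\tag{4}$$

By Cauchy–Schwarz and the definition of $\Delta$,

$$\delta^2\le|E|\sum_{k,l}b_k^+b_k\Delta_{kl}^2\le\frac{\eta|E|}\rho\sum_{k,l}b_k^+\Delta_{kl}a_{kl}.$$

The update rule gives $\sum_l\phi^+_{kl}(d_{kl}+p_l-p_k)=-\sum_l\Delta_{kl}a_{kl}$. Multiply by $b_k^+$ and sum over $k$. The terms $p_l-p_k$ telescope to $-p_i$ along each route, so

$$\rho\sum_ed_e(B_e^+-B_e)=-\rho\sum_{k,l}b_k^+\Delta_{kl}a_{kl}\le-\frac{\rho^2\delta^2}{\eta|E|}.\tag{5}$$

Constants below depend only on the instance and $A_0$. If $A(\Phi)\le A_0$, all link rates are at least some constant $2\gamma>0$ below capacity. Then $d,p,a$ are bounded, and $\rho\delta\le\sum t_k\Delta_{kl}=O(\eta)$. For small $\eta$, (2) and (4) keep the new rates at least $\gamma$ below capacity. The Hessian of $A$, as a function of $B$, is thus uniformly bounded between $B$ and $B^+$. Taylor's theorem, (4) and (5) give a constant $C$ with

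$$A(\Phi^+)-A(\Phi)\le\sum_{\text{pairs}}\Big(C-\frac{\rho^2}{\eta|E|}\Big)\delta^2.$$

Fix $\eta$ so small that each bracket is at most $-1$. The costs then never increase, so the estimate applies at every iteration. Since $A$ is bounded below, $\delta\to0$ for every pair.

*Step 3: routes become shortest.* Write $o(1)$ for quantities tending to zero along the iteration. By (4), $d^+_e-d_e=o(1)$ and $t_k\Delta_{kl}=o(1)$. A blocking link has $a_{kl}\ge d_{kl}$ and $t_k\phi_{kl}\ge\eta d_{kl}$, so $t_k\Delta_{kl}\ge\eta D'_{kl}(0)$. Hence eventually no link is blocking, and all links are allowed.

By (3), every link used by $\Phi^+$ has $d_{kl}=\mu_k-p_l+o(1)$. Sum this along a route from $k$ to $j$, using $\mu\le p$ at the intermediate nodes. The route has length at most $\mu_k+o(1)$. Averaging over routes gives, for every link $(k,l)$,

$$p_k^+\le\mu_k+o(1)\le d_{kl}+p_l+o(1).$$

Induction on the number of links now shows that $p_k\le\sum_{e\in\pi}d_e+o(1)$ for every simple path $\pi$ from $k$ to $j$.

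Let $\Phi^*$ be any flow routing of finite cost. Every walk from $i$ to $j$ contains a simple path, so $\sum_eB_e^*d_e\ge p_i-o(1)$. Convexity of $A$ in $B$ yields

$$A(\Phi^*)\ge A(\Phi)+\sum_{\text{pairs}}\rho\Big(\sum_eB_e^*d_e-p_i\Big)\ge A(\Phi)-o(1).$$

The costs therefore converge to the infimum. Any limit point of the iterates attains it, because loop-free routings form a compact set on which $B$ is a polynomial in $\Phi$. ■

## VIII. Appendix B

*Proof of Theorem V.2:*

*Step 1: bounded variables.* Let $P$ have $N$ variables and degree $d$. Put $c=1-2x_0^2$ and form the integer polynomial

$$Q(x_0,\dots,x_N)=c^d\,P\Big(\frac{2x_1-1}c,\dots,\frac{2x_N-1}c\Big).$$

For rational $x_0\in[0,1]$, the number $c$ is never zero but can be arbitrarily close to zero. So $P$ has a rational zero exactly when $Q$ has one in $[0,1]^{N+1}$.

*Step 2: nonnegative coefficients.* Name partial products by new variables in $[0,1]$. This turns $Q=0$ into a system of equations of degree at most two. Write each as two inequalities. Call $x$ and $1-x$ *literals*. Use the identities

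$$-xx'=x(1-x')+(1-x)-1,\qquad -x=(1-x)-1,\qquad \ell=\ell x_0+\ell(1-x_0),$$

and repeat terms to remove coefficients. Each inequality then takes the form

$$\sum\ell\ell'\le\beta,\tag{6}$$

where $\ell,\ell'$ are literals and $\beta$ is an integer. For each term now present, add the harmless inequality $(1-\ell)(1-\ell')\le1$. Then $x$ and $1-x$ occur equally often, say $k_x$ times each. Discard variables that do not occur.

*Step 3: the network.* All traffic goes to one node $z$. Apart from idle links from $z$ to every other node, the network will be acyclic. Unspecified demands are zero and unspecified capacities are $M$.

A *$(y,\beta)$-meter* is a node with demand $M-\beta$ under $R_y$ whose only outgoing link leads to $z$. Choose the integer $M$ larger than every $\beta$ and than the total demand of the non-meter nodes. The links of capacity $M$ then impose exactly one condition per meter: it receives at most $\beta$ under $R_y$.

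For each variable $x$, create a node with demand $k_x$ under $R_2$, linked to two literal nodes. Its two routing fractions define the values of $x$ and $1-x$. Each literal node has demand $k_x$ under $R_1$, and has $k_x$ outgoing links of capacity 1, one per occurrence. Feasibility under $R_1$ forces it to split evenly. Under $R_2$, each of these links therefore carries the value of the literal, which is within capacity.

For each inequality (6), create a $(2,\beta)$-meter $S$. For each of its terms $\ell\ell'$, create two $(2,1)$-meters $M_1,M_2$, fed by the links for these occurrences of $\ell$ and $\ell'$ respectively. Add a $(1,1)$-meter $M_3$ and the following three nodes.

| Node | Demand under $R_1$ | Demand under $R_2$ | Outgoing links and their fractions |
|---|---|---|---|
| $u$ | 0 | 1 | $p$ to $v$, and $1-p$ to $M_1$ |
| $h$ | 1 | 1 | $q$ to $M_3$, and $1-q$ to $M_2$ |
| $v$ | 1 | 0 | $r$ to $S$, and $1-r$ to $M_3$ |

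The meters $M_1,M_2,M_3$ impose precisely $\ell\le p$, $\ell'\le q$ and $q\le r$. Under $R_2$, the term sends $pr\ge\ell\ell'$ to $S$. A feasible rational routing thus gives a rational solution of all the inequalities (6). Conversely, a rational solution gives a feasible routing, with even splits at the literal nodes, $p=\ell$ and $q=r=\ell'$. ■

The construction also shows, without [2] or [3], that a list of binary numerators and denominators is not a short certificate. Apply Steps 2 and 3 to the equations $2x_0=1$ and $x_{s+1}=x_s^2$ for $0\le s<N$. The result is a feasible instance with $O(N)$ nodes in which every feasible routing contains the fraction $2^{-2^N}$.
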